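# Optimal Convergence Rates for Additive Clustering and Qualitative Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qualitative factor analysis (QFA) fits additive clusters, one at a time, to a symmetric similarity matrix on $N$ units. Mirkin's convergence theorem guarantees that a step removes a share of order $1/N^2$ of the residual sum of squares. We give a deterministic step, costing $O(N^2)$ operations, that removes at least the share $2/(81(N-1))$ for every matrix, weights of either sign being allowed. With this step, the worst-case number of clusters used by QFA with recalculated weights is optimal within an absolute constant factor at every accuracy. When clusters may be chosen jointly, we show that the worst-case number needed for relative error $2^{-b}$ is $(1/2+o(1))Nb$, provided $\log N\ll b\ll N$. The same holds with positive weights and an unrestricted additive constant, provided $\log^3N\ll b\ll N$.

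**Keywords:** Additive clustering; Qualitative factor analysis; Convergence rate; Positive weights.

## Introduction

The additive clustering model of Shepard and Arabie (1979) explains similarities by overlapping weighted clusters. Mirkin (1987, Theorem 1) proved that the QFA methods, which extract clusters successively, drive the residual to zero. His proof compares each cluster with the best pair of units and gives the contraction factor $1-1/(N(N-1))$. Thus order $N^2$ clusters are needed before half of the variance is guaranteed to be explained. He also noted that the proof depends on negative weights, whereas the model asks for positive ones.

Sequential fitting was extended by Mirkin (1990), and exact algorithms for one step were given by Hansen, Jaumard, and Meyer (2000). QFA is a case of matching pursuit, whose geometric convergence is known with a constant depending on the set of admissible factors (Davis, Mallat, and Avellaneda 1997; Khanna, Tschannen, and Jaggi 2016). Frieze and Kannan (1999) decomposed matrices into rectangular blocks, with error measured in the weaker cut norm. For rank-one sign matrices, Riasanovsky and El Kazdadi (2024) observed exponential decay of the least-squares error experimentally.

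The closest quantitative result known to us is that of Nikiforov (2009). His bound on the largest singular value implies that some *rectangular* block explains a share of order at least $1/(N\log^2N)$. That comparison fails for clusters: the adjacency matrix of a star has largest singular value $\sqrt{N-1}$, while its projections on all cluster matrices have bounded length.

We prove that a single cluster always explains a share of order $1/N$, with no logarithmic loss, and that this order is the best possible. Part 1 fixes notation, and Part 2 constructs the cluster. Part 3 gives the improved convergence theorem and a matching lower bound. Parts 4 and 5 determine the exact constant, in a range of high accuracies, for jointly chosen clusters with positive weights. Part 6 shows by an example that the original ADDI-S algorithm can require order $N^2$ steps.

## 1. Additive Clustering Model and QFA Methods

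Let $N\ge3$. Similarity matrices are real and symmetric, and their diagonals are set to zero. They form a space of dimension $D=N(N-1)/2$, with
$$(\mathbf A,\mathbf B)=\sum_{i<j}a_{ij}b_{ij},\qquad \|\mathbf A\|^2=(\mathbf A,\mathbf A).$$
A constant added to a matrix is added to each off-diagonal entry. Let $\mathbf A^0$ be $\mathbf A$ minus its mean similarity. Such centered matrices form a space of dimension $d=D-1$. Logarithms are to base 2.

The cluster matrix $\mathbf R(S)$ has entry 1 for each pair of distinct units of $S$, and 0 elsewhere. Put
$$a(S)=(\mathbf A,\mathbf R(S)),\qquad g(S)=a(S)^2\Big/\binom{|S|}2,$$
with $g(S)=0$ if $|S|<2$. Then
$$\min_\lambda\|\mathbf A-\lambda\mathbf R(S)\|^2=\|\mathbf A\|^2-g(S).\tag1$$

We start all three QFA methods from $\mathbf A^0$. Step $m$ selects a subset and fits a factor $\mathbf F^m$ to the residual $\mathbf A^{m-1}$ by least squares. The factor has the form $\lambda\mathbf R(S)$ in QFA-0, and $\lambda\mathbf R(S)+\mu$ in QFA-1 and QFA-2. In the first two methods $\mathbf A^m=\mathbf A^{m-1}-\mathbf F^m$. In QFA-2, $\mathbf A^m$ is the component of $\mathbf A^0$ orthogonal to $\mathbf F^1,\dots,\mathbf F^m$.

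For $0<\varepsilon<1$, let $m(N,\varepsilon)$ be the least $m$ such that every $\mathbf A$ admits a fit
$$\Big\|\mathbf A-\sum_t\lambda_t\mathbf R(S_t)-\mu\Big\|\le\varepsilon\|\mathbf A^0\|\tag2$$
with at most $m$ clusters. Define $m^+(N,\varepsilon)$ likewise, requiring all $\lambda_t>0$. In both definitions $\mu$ is unrestricted, so neither number changes if only nonnegative $\mathbf A$ are considered. Throughout, $b=\log(1/\varepsilon)$.

## 2. Construction of a Cluster

The algorithm first finds a core of units in which no row is small, and then finds a cluster inside the core. The first stage is a weighted form of minimum-degree deletion (Matula and Beck 1983). The others adapt the random-sign argument of Littlewood (1930) and of graph discrepancy theory (Erdős and Spencer 1972; Bollobás and Scott 2006), made deterministic by the fourth moment method of Berger (1997).

**The ADDI-C algorithm.** Let $\mathbf A\ne\mathbf 0$ and $\tau^2=\|\mathbf A\|^2/(N-1)$.

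*Stage 1.* Start with the set $V$ of all units, and write $r_i^2=\sum_{j\in V}a_{ij}^2$. While some $i\in V$ has $r_i<\tau$, delete it from $V$ and update the $r_j$.

*Stage 2.* For labels $y\in\{-1,0,1\}^V$, put
$$s_i=\sum_{j\in V}a_{ij}y_j,\qquad F(y)=\sum_{i\in V}(1-y_i^2)\,p(s_i/r_i),\qquad p(x)=\frac{3x^2-x^4}2.$$
Regard the labels as independent, taking the values $-1,0,1$ with probabilities $1/6,2/3,1/6$. Fix them one after another, each time choosing a value that maximizes the conditional expectation of $F$.

*Stage 3.* Let $W_+$ and $W_-$ be the sets of units labeled $1$ and $-1$. Divide the units labeled 0 into $U_+$, where $s_i\ge0$, and $U_-$, where $s_i<0$. Consider the four sets $U_\pm\cup W_\pm$ and a pair with maximal $|a_{ij}|$. Return the one with the largest $g$.

**Lemma 1** *ADDI-C uses $O(N^2)$ arithmetic operations and comparisons, and returns a set $S$ with*
$$g(S)\ge\gamma_N\|\mathbf A\|^2,\qquad \gamma_N=\frac{2}{(N-1)\min(N,81)}.\tag3$$

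**Proof** Each deletion removes less than $\tau^2$ from the sum of squares. Making $N-1$ deletions would remove the whole sum $(N-1)\tau^2$, which is impossible. So Stage 1 ends with $n=|V|\ge2$ and $r_i\ge\tau$ for all $i\in V$.

Suppose that some labels have been fixed. Let $c_i$ be their contribution to $s_i$, and let $v_i=\frac13\sum a_{ij}^2$, summed over the free labels. The odd moments of a free label vanish, and $\mathbb Ey_j^4=1/3=3(\mathbb Ey_j^2)^2$. Hence the conditional moments of $s_i$ are
$$\mathbb Es_i^2=c_i^2+v_i,\qquad \mathbb Es_i^4=c_i^4+6c_i^2v_i+3v_i^2.\tag4$$
Also, $s_i$ does not involve $y_i$. Thus the conditional expectation of $F$ can be updated in $O(N)$ operations per label. A deletion in Stage 1 also costs $O(N)$, and Stage 3 costs $O(N^2)$. Only the squares of $\tau$ and $r_i$ are needed.

Initially $c_i=0$ and $v_i=r_i^2/3$, so (4) gives $\mathbb Ep(s_i/r_i)=1/3$ and $\mathbb EF=2n/9$. The conditional expectation never decreases, and therefore the final labels have $F(y)\ge2n/9$. Since
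$$|x|-p(x)=\tfrac12|x|(|x|-1)^2(|x|+2)\ge0,$$
we obtain
$$\sum_{i:\,y_i=0}|s_i|\ge\tau\sum_{i:\,y_i=0}\frac{|s_i|}{r_i}\ge\frac{2n\tau}9.\tag5$$

The left side of (5) equals
$$a(U_+\cup W_+)+a(U_-\cup W_-)-a(U_+\cup W_-)-a(U_-\cup W_+),$$
because the similarities inside each of $U_+,U_-,W_+,W_-$ cancel. Each of these four unions $T$ satisfies $|a(T)|\le|T|\sqrt{g(S)/2}$, and their sizes sum to $2n$. Hence $2n\tau/9\le n\sqrt{2g(S)}$, that is, $g(S)\ge2\tau^2/81$. Finally, the maximal pair ensures $g(S)\ge\|\mathbf A\|^2/D$. Together these give (3). Q.E.D.

## 3. Convergence Rate of QFA Methods

**Theorem 1** *Let each step of QFA-0, QFA-1, or QFA-2 use the cluster found by ADDI-C in the current residual, or any cluster whose factor fits at least as well. Weights of either sign are allowed. Then, for every symmetric $\mathbf A$ and every $m$,*
$$\|\mathbf A^m\|^2\le(1-\gamma_N)^m\|\mathbf A^0\|^2\le\exp\Big(-\frac{2m}{81N}\Big)\|\mathbf A^0\|^2.\tag6$$
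*In particular, (2) is reached within $\lceil57Nb\rceil$ steps.*

**Proof** Admitting a constant cannot worsen the fit. So (1) and (3) give, in all three methods,
$$\|\mathbf A^{m-1}-\mathbf F^m\|^2\le(1-\gamma_N)\|\mathbf A^{m-1}\|^2.$$
In QFA-0 and QFA-1 the left side is $\|\mathbf A^m\|^2$. In QFA-2 it is at least $\|\mathbf A^m\|^2$, because $\mathbf A^{m-1}-\mathbf F^m$ differs from $\mathbf A^0$ by a linear combination of the factors. Induction gives (6). The last assertion follows from $81\ln2<57$. Q.E.D.

The theorem covers exact optimization of each step. It also covers any local search that starts from the ADDI-C cluster and improves the fit.

We next show that no method can do essentially better. The proof is the usual volume argument of rate-distortion theory.

**Theorem 2** *For all $N\ge3$ and $0<\varepsilon<1$,*
$$m(N,\varepsilon)\ge\frac{db}{N+\log d+b}\ge\frac1{20}\min(d,Nb).\tag7$$
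*QFA-2 with ADDI-C reaches (2) within $\min(d,\lceil57Nb\rceil)$ steps, which is at most an absolute constant times $m(N,\varepsilon)$.*

**Proof** Put $m=m(N,\varepsilon)$, so that $m\ge1$. For the first inequality we may assume $m<d$. Centering the expression inside the norm in (2) does not increase that norm. Thus every point of the centered unit ball lies within $\varepsilon$ of the span of $m$ centered cluster matrices. There are at most $2^{Nm}$ such spans, and we enlarge each to dimension $m$. With $\omega_k$ the volume of the unit $k$-ball, it follows that
$$\omega_d\le2^{Nm}\,\omega_m\,\omega_{d-m}\,\varepsilon^{d-m}.$$
A circumscribed cube gives $\omega_m\le2^m$, and an inscribed double cone gives $\omega_{k-1}\le k\omega_k/2$. Hence $\omega_m\omega_{d-m}\le d^m\omega_d$, and so $(d-m)b\le m(N+\log d)$. This is the first inequality. The second follows from $\log d\le N$ and $d\ge N^2/5$.

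The factors of QFA-2 are centered. Each strictly reduces a residual orthogonal to the earlier factors, and so lies outside their span. Thus there are at most $d$ steps, as in Trofimov's argument (Mirkin 1987, Theorem 2). Theorem 1 supplies the other bound. Q.E.D.

Taking $\varepsilon=1/2$ in (7) shows that the order $1/N$ in (3) and (6) cannot be improved.

## 4. Sums of Clusters Modulo 2

For $b=o(N)$, bound (7) asks for about $N/2$ clusters per binary digit of accuracy. Modulo 2, one matrix is a sum of at most $N-1$ cluster matrices, and this many may be needed (Alekseev and Lozin 2001; see Buchanan, Purcell, and Rombach 2022). We shall save a factor of two by treating several digits together. Over algebraically closed fields, a corresponding saving for several matrices is classical (Atkinson and Lloyd 1980). This part proves the auxiliary statement that we need.

Let $\mathbb F$ be the field of two elements, and let $\mathcal A$ be the space of symmetric $N\times N$ matrices over $\mathbb F$ with zero diagonal. We also view them as alternating bilinear forms. Entropy and mutual information are denoted by $H$ and $I$.

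We use Shearer's inequality (Chung, Graham, Frankl, and Shearer 1986). If a family of coordinate sets covers each coordinate of a finite random vector at least twice, then the entropies of the corresponding subvectors sum to at least twice the entropy of the vector.

**Lemma 2** *Let $X,Y$ be jointly distributed in $\mathcal A$, and put $Z=X+Y$ and $r=\mathbb E\operatorname{rk}Z$. For an integer $1\le j\le N$ and $T=\lfloor N/j\rfloor$,*
$$2H(X)\le Nr+T\big(I(X;Y)+2I(X;Z)\big)+3Nj+N\log(T+1).$$

**Proof** Given $X,Y$, let $V$ be an $N\times j$ matrix with independent columns uniform in $\ker Z$. Then $H(V\mid X,Y)=j(N-r)$. Define $u$ by $H(V\mid X)=j(N-u)$, so that $0\le u\le r$. Since $XV=YV$,
$$H(XV\mid V)\le I(X;Y\mid V)\le I(X,V;Y)=I(X;Y)+j(r-u).\tag8$$

Take $V_1,\dots,V_T$ such that, given $X$, the matrices $V,V_1,\dots,V_T$ are independent and identically distributed. Write $\mathcal V=(V_1,\dots,V_T)$. Conditional independence and data processing give
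$$I(X;\mathcal V)\le T\,I(X;V)\le T\,I(X;Z).\tag9$$

Let $U_t$ be the span of the columns of $V_1,\dots,V_t$, with $U_0=0$, and put $w=N-\dim U_T$. For $0\le t<T$ let $C_t=\{c\in\mathbb F^j:Vc\in U_t\}$. The pairs $(U_t,V)$ and $(U_t,V_{t+1})$ have the same distribution, so
$$\mathbb E(\dim U_{t+1}-\dim U_t)=j-\mathbb E\dim C_t.$$
Therefore $\mathbb Ew\le j+\sum_{t<T}\mathbb E\dim C_t$.

To bound this sum, we describe $V$ given $\mathcal V$. Specify a basis of $\mathbb F^j$ adapted to the chain $C_0\subseteq\dots\subseteq C_{T-1}$. For each basis vector $c$, specify the least $t(c)$ with $c\in C_{t(c)}$, putting $t(c)=T$ if there is none. This takes at most $j^2+j\log(T+1)$ bits. Since $\dim U_t\le jt$, each image $Vc$ then takes at most $N-j(T-t(c))$ bits. As $\sum_c(T-t(c))=\sum_{t<T}\dim C_t$, we find
$$j(N-u)=H(V\mid X,\mathcal V)\le j^2+j\log(T+1)+jN-j\sum_{t<T}\mathbb E\dim C_t.$$
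Consequently,
$$\mathbb Ew\le u+2j+\log(T+1).\tag{10}$$

For each value of $\mathcal V$, fix a basis of $\mathbb F^N$ consisting of columns of the $V_t$ and $w$ further vectors. The form $X$ is determined by its values on unordered pairs of basis vectors. Cover these pairs twice, as follows.

- For each $t$, take the pairs meeting the basis vectors chosen from $V_t$. Their values are determined by $XV_t$.
- For each $t$, take the pairs within those vectors. There are at most $j^2/2$ of them.
- For each further vector, take the pairs containing it. There are fewer than $N$ of them.

Shearer's inequality yields
$$2H(X\mid\mathcal V)\le T\,H(XV\mid V)+Nj/2+N\,\mathbb Ew.$$
Add twice (9), substitute (8) and (10), and use $Tj(r-u)+Nu\le Nr$. Q.E.D.

For a linear map $\Theta:\mathbb F^L\to\mathcal A$, let $\rho(\Theta)$ be the mean rank of $\Theta(\alpha)$ over $\alpha\ne0$. Write $\Theta_\ell=\Theta(e_\ell)$ for its values on the standard basis. The successive conditioning in the next proof is the device known as correlation rounding (Raghavendra and Tan 2012).

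**Lemma 3** *Let $L\ge16$, $N\ge L^2$, and $\beta=\frac12+5L^{-1/4}$. For each real $r\ge1$, at most $2^{\beta rNL}$ maps have $\rho(\Theta)\le r$.*

**Proof** Denote the set of these maps by $\mathcal F$.

*Case 1: $r\ge NL^{-1/4}$.* Take $\Theta$ uniform in $\mathcal F$, and put $h_\ell=H(\Theta_\ell\mid\Theta_1,\dots,\Theta_{\ell-1})\le N^2/2$. The distribution of $\Theta$ is invariant under changes of basis in $\mathbb F^L$. In particular, $\mathbb E\operatorname{rk}\Theta(\alpha)\le r$ for every $\alpha$.

For $\ell<L$, condition on $\Theta_1,\dots,\Theta_{\ell-1}$, apply Lemma 2 to $X=\Theta_\ell$ and $Y=\Theta_{\ell+1}$, and average. By invariance, both conditional mutual informations equal $h_\ell-h_{\ell+1}$. Choose $j=\lceil N/\sqrt L\rceil$. Then $j\le2N/\sqrt L$ and $\log(T+1)\le T\le\sqrt L\le N/\sqrt L$, so
$$2h_\ell\le Nr+3\sqrt L\,(h_\ell-h_{\ell+1})+7N^2/\sqrt L.$$
Summing, and using $2h_L\le N^2$, we get
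$$\log|\mathcal F|=\sum_\ell h_\ell\le\tfrac12rNL+5\sqrt L\,N^2\le\beta rNL.$$

*Case 2: $r<NL^{-1/4}$.* Fix $\Theta\in\mathcal F$. Put $W_0=\mathbb F^N$, and let $W_\ell$ be the radical of the restriction of $\Theta_\ell$ to $W_{\ell-1}$. That restriction has rank $r_\ell=\dim W_{\ell-1}-\dim W_\ell$. For any alternating form $G$ on $W_{\ell-1}$, we claim that
$$\operatorname{rk}G+\operatorname{rk}\big(G+\Theta_\ell|_{W_{\ell-1}}\big)\ge r_\ell+2\operatorname{rk}(G|_{W_\ell}).\tag{11}$$
Indeed, choose $P\subseteq W_\ell$ of dimension $\operatorname{rk}(G|_{W_\ell})$ on which $G$ is nondegenerate. The two forms on the left agree on $P\times W_{\ell-1}$, so $P$ has the same orthogonal complement for both. On this complement they differ by a form of rank $r_\ell$, which proves (11).

Let $f_\ell$ be the mean rank of $\Theta(\alpha)|_{W_\ell}$ over all $\alpha$. Averaging (11) gives $2f_{\ell-1}\ge r_\ell+2f_\ell$, whence $\sum r_\ell\le2f_0\le2r$. All the forms vanish on $W_L\times W_L$. So they vanish on $W\times W$ for some subspace $W$ of codimension $u=\lfloor2r\rfloor\le N$.

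We now count the possible $\Theta$. There are at most $2^{uN}$ choices of $W$, and for each we fix an adapted basis of $\mathbb F^N$. By averaging, some basis $\alpha_1,\dots,\alpha_L$ of $\mathbb F^L$ has $\sum\operatorname{rk}\Theta(\alpha_\ell)\le rL$. It can be chosen in at most $2^{L^2}$ ways. We have
$$\Theta(\alpha_\ell)=\begin{pmatrix}C_\ell&B_\ell\\B_\ell'&0\end{pmatrix},\qquad\operatorname{rk}\Theta(\alpha_\ell)\ge2\operatorname{rk}B_\ell,$$
where $B_\ell$ is $u\times(N-u)$.

The ranks of the $B_\ell$ can be chosen in at most $(N+1)^L$ ways. A rank factorization shows that at most $2^{kN}$ matrices of this size have rank $k$. Each $C_\ell$ has at most $2^{u^2/2}$ possible values. Hence
$$\log|\mathcal F|\le2rN+L^2+L\log(N+1)+\tfrac12rNL+2r^2L.$$
Both $L$ and $\log(N+1)$ are at most $\sqrt N$. So the right side is at most $rNL\big(\frac12+\frac4L+2L^{-1/4}\big)\le\beta rNL$. Q.E.D.

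**Lemma 4** *For each $\delta>0$ there are $M$ and $N_0$ such that, for $N\ge N_0$, any $M$ elements of $\mathcal A$ lie in the $\mathbb F$-span of at most $(\frac12+\delta)NM$ cluster matrices.*

**Proof** Fix $L\ge16$ and let $N\ge2^L$. Let $k$ be the least multiple of $2^L-1$ with $k\ge\beta NL+N$, so that $k\le\beta NL+2N$. Let $\alpha_1,\dots,\alpha_k$ list all nonzero vectors of $\mathbb F^L$ equally often. For independent uniform subsets $S_1,\dots,S_k$, consider the random tuple $G\in\mathcal A^L$ with
$$G_\ell=\sum_s\alpha_{s\ell}\,\mathbf R(S_s).$$

For $X\in\mathcal A$, put $Q(z)=\sum_{i<j}x_{ij}z_iz_j$. Then $Q(z+h)+Q(z)=Q(h)+z'Xh$, so for uniform $z\in\mathbb F^N$,
$$\big(\mathbb E(-1)^{Q(z)}\big)^2=2^{-N}\sum_{h\in\ker X}(-1)^{Q(h)}\le2^{-\operatorname{rk}X}.$$
The Fourier coefficient of the distribution of $G$ at $\Theta$ is
$$\mathbb E(-1)^{\sum_\ell(\Theta_\ell,G_\ell)}=\prod_s\mathbb E(-1)^{(\Theta(\alpha_s),\mathbf R(S_s))}.$$
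Its square is therefore at most $2^{-k\rho(\Theta)}$.

If $\Theta\ne0$, then $\Theta(\alpha)$ has rank at least 2 for at least half of all $\alpha$, so $\rho(\Theta)\ge1$. There are at most $2^LN$ nonzero values of $\rho$. By Lemma 3, each such value $r$ contributes at most $2^{(\beta NL-k)r}\le2^{-N}$ to the sum of squared coefficients.

Let $f$ be the density of $G$ relative to the uniform distribution. By Parseval's identity, the uniform mean of $(f-1)^2$ is at most $\eta=2^LN2^{-N}$. Thus all but a fraction $\eta$ of the tuples are possible values of $G$.

For large $N$ we have $(L+1)\eta<1$. Put $M=L^2$, and arrange the given matrices in tuples $G^1,\dots,G^L\in\mathcal A^L$. By the union bound over a uniform $E\in\mathcal A^L$, there is an $E$ such that $E,G^1+E,\dots,G^L+E$ are all possible values. Hence the given matrices lie in the span of at most
$$(L+1)k\le(L+1)(\beta L+2)N$$
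cluster matrices. This is at most $(\frac12+\delta)NL^2$ if $L$ was chosen large enough. Q.E.D.

## 5. Positive Weights and the Exact Rate

Passing from parities to real similarities produces carries. The next lemma represents them exactly.

**Lemma 5** *Let $\mathbf A$ have integer entries bounded in absolute value by an integer $K\ge1$. Up to an additive constant, $\mathbf A$ is a linear combination of at most $2N\log(4K)$ cluster matrices. Up to an additive constant, it is also a positive combination of $O(N\log N(\log K+\log^2N))$ cluster matrices.*

**Proof** Add $K$, so that the entries lie in $[0,2K]$ and have at most $\log(4K)$ binary digits. Let $T_{ip}$ consist of the $j>i$ for which digit $p$ of entry $(i,j)$ is 1. Summing $2^p[\mathbf R(\{i\}\cup T_{ip})-\mathbf R(T_{ip})]$ proves the first assertion.

For the second we need a standard Hadamard design identity. Let $S\subseteq V$, let $|V|=n\ge2$, and let $z$ be the indicator of $S$. Give the units of $V$ distinct labels $h_i\in\mathbb F^q$, where $n\le2^q<2n$. For $y\in\mathbb F^q$ put $S_y=\{i\in V:z_i+y\cdot h_i=1\}$. Every pair is separated by exactly half of these sets. So, over the reals,
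$$\sum_y\big[\mathbf R(S_y)+\mathbf R(V\setminus S_y)\big]=2^{q-1}\mathbf R(V).\tag{12}$$
Since $S_0=S$, the matrix $-\mathbf R(S)$ is a multiple of $\mathbf R(V)$ plus a sum of fewer than $4n$ cluster matrices.

We now represent an integer matrix supported on $V$, with entries bounded by $K$, as a positive combination plus a multiple of $\mathbf R(V)$. Nothing is needed if $n=1$. Otherwise add $K\mathbf R(V)$, and split $V$ into $V_1,V_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$.

For $i\in V_1$ define $T_{ip}$ as before, but with $j$ ranging over $V_2$. Subtracting all the matrices $2^p\mathbf R(\{i\}\cup T_{ip})$ clears the entries between $V_1$ and $V_2$, and uses at most $n\log(4K)$ clusters. It leaves integer matrices on $V_1$ and $V_2$ with entries bounded by $2nK$. Represent these recursively. If the resulting multiple of $\mathbf R(V_1)$ or $\mathbf R(V_2)$ is negative, replace it by means of (12). These two multiples account for at most $8n$ clusters.

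The recursion has $\lceil\log N\rceil$ levels, and the entries never exceed $K(2N)^{\lceil\log N\rceil}$ in absolute value. The sets on one level are disjoint, so each level uses $O(N(\log K+\log^2N))$ clusters. Q.E.D.

**Theorem 3** *For each $\delta>0$ there is $C_\delta$ such that, for all $N\ge3$ and $0<\varepsilon<1$,*
$$m(N,\varepsilon)\le(\tfrac12+\delta)Nb+C_\delta N\log N,\tag{13}$$
$$m^+(N,\varepsilon)\le(\tfrac12+\delta)Nb+C_\delta N\log^3N.\tag{14}$$
*Consequently, if $N\to\infty$, $b/N\to0$, and $b/\log N\to\infty$, then*
$$m(N,\varepsilon)=\big(\tfrac12+o(1)\big)N\log(1/\varepsilon).$$
*The same formula holds for $m^+(N,\varepsilon)$ if, in addition, $b/\log^3N\to\infty$.*

**Proof** Take $M$ and $N_0$ from Lemma 4. If $N<N_0$, let $\mu$ be the least similarity and fit the remainder exactly by at most $D$ pairs. This case is absorbed in $C_\delta$.

Now let $N\ge N_0$ and $K=\lfloor(\frac12+\delta)NM\rfloor$. We may assume that $\mathbf A$ is centered and $\max|a_{ij}|=1$, so that $\|\mathbf A\|\ge1$. Round the entries of $(N/\varepsilon)(\mathbf A+1)$ to the nearest integers, obtaining $\mathbf G$. Then
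$$\|\mathbf A+1-(\varepsilon/N)\mathbf G\|\le\varepsilon\sqrt D/(2N)\le\varepsilon,$$
so it suffices to represent $\mathbf G$ exactly.

Put $q=\lceil(b+\log N+2)/M\rceil$. The entries of $\mathbf G$ lie in $[0,2^{Mq})$. Cutting their binary expansions into $M$ segments gives
$$\mathbf G=\sum_{\ell=0}^{M-1}2^{\ell q}\,\mathbf G_\ell^{(0)},$$
where each $\mathbf G_\ell^{(0)}$ has integer entries in $[0,2^q)$.

For $p=0,\dots,q-1$, apply Lemma 4 to the $M$ matrices $\mathbf G_\ell^{(p)}$ modulo 2. It gives at most $K$ sets $S_{ps}$, common to all $\ell$, and coefficients $\alpha_{ps\ell}\in\{0,1\}$ such that
$$\mathbf G_\ell^{(p)}=\sum_s\alpha_{ps\ell}\,\mathbf R(S_{ps})+2\mathbf G_\ell^{(p+1)}$$
with integer matrices $\mathbf G_\ell^{(p+1)}$. By induction, the entries of $\mathbf G_\ell^{(p)}$ lie in $[-K,2^{q-p})$. Substitution yields
$$\mathbf G=\sum_{p,s}\Big(\sum_\ell2^{p+\ell q}\alpha_{ps\ell}\Big)\mathbf R(S_{ps})+\sum_\ell2^{(\ell+1)q}\,\mathbf G_\ell^{(q)}.$$

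The first sum has nonnegative weights, and terms of weight zero may be dropped. Its number of terms is at most $qK\le(\frac12+\delta)N(b+\log N+2+M)$. Apply Lemma 5 to each of the $M$ matrices in the second sum. Their entries are bounded by $K$, and $M$ depends only on $\delta$, so (13) and (14) follow.

The asymptotic formulae follow from these bounds, from (7), and from $m\le m^+$. Q.E.D.

Theorem 3 also gives a convergent process with positive weights. Apply (14) repeatedly to the residual, with $b=\log^4N$, extracting a group of clusters each time. At the end of any group, when $m$ clusters have been used in all, the residual sum of squares is at most
$$2^{-(4-o(1))m/N}\,\|\mathbf A^0\|^2.$$
Here $o(1)$ tends to zero as $N\to\infty$, uniformly in $m$ and $\mathbf A$.

Lemma 4 provides no efficient search, but it can be avoided at the cost of a factor of two. Take $M=1$ and $K=N-1$, and clear the rows modulo 2 in turn. For row $i$, add the cluster formed by $i$ and the units $j$ whose current entry $(i,j)$ is odd. The rest of the proof is constructive. It yields a fit (2) by $Nb+O(N\log^3N)$ positively weighted clusters, using a number of operations polynomial in $N$ and $b$.

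## 6. An Illustrative Example

Mirkin's ADDI-S algorithm starts from a pair of maximal similarity. It adds a unit only when the unit's mean similarity to the cluster exceeds half of the internal mean. For a negative weight it is applied to $-\mathbf A$.

Let $N=4n$ with $n\ge2$, and divide the units into four groups $V_1,\dots,V_4$ of size $n$. Let the off-diagonal similarities be as follows.

| | $V_1$ | $V_2$ | $V_3$ | $V_4$ |
|---|---|---|---|---|
| $V_1$ | $-1/2$ | $1$ | $0$ | $0$ |
| $V_2$ | $1$ | $-1/2$ | $0$ | $0$ |
| $V_3$ | $0$ | $0$ | $1/2$ | $-1$ |
| $V_4$ | $0$ | $0$ | $-1$ | $1/2$ |

This matrix has mean zero, so it is the centered form $\mathbf A^0$ of a nonnegative matrix. It satisfies $\|\mathbf A^0\|^2>2n^2$.

Any third unit has mean similarity at most $1/4$ to a pair of similarity 1. This remains true after any of the entries $\pm1$ have been replaced by zero, and the same holds for $-\mathbf A^0$. Thus each of the first $n^2$ steps of QFA-0 with ADDI-S returns a pair and erases one entry, whichever sign is chosen.

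After $N^2/16$ steps, more than half of the variance is therefore still unexplained. By (6), ADDI-C explains at least half within $29N$ steps, for this and every other matrix.

## Conclusion

With ADDI-C, the guaranteed share of a QFA step rises from order $1/N^2$ to the optimal order $1/N$, and the cost of finding a cluster is proportional to the size of the matrix. In the accuracy ranges of Theorem 3, the worst-case cost of one binary digit is asymptotically $N/2$ jointly chosen clusters, even when their weights must be positive.

The constant 81 has not been optimized, and it improves on the bound from the best pair only for $N>81$. We have not determined the best constant for extraction of one cluster at a time. It also remains open whether $O(N)$ positively weighted clusters always suffice for a fixed accuracy.
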